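# An Infinite Hierarchy of Aggregator Alternation for Undiscounted Quantitative Automata with Expectation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A *quantitative language automaton* (QLA) aggregates weights along a run, then over the runs of a word, then over the words of a system. Henzinger, Kebis, Mazzocchi, and Saraç, who introduced QLAs, suggested allowing further layers of aggregation. We study the resulting expressive power for the six undiscounted run aggregators: infimum, supremum, their limit variants, and the two limit averages.

Consider a sequence of infimum, supremum, and expectation layers that contains an expectation. Adding an outermost layer of one of these three kinds, different from the current outermost one, strictly increases expressive power. Indeed, some automaton with the additional layer and weights in $\{0,1\}$ cannot be approximated with uniform error below $1/2$ by any automaton without it, whatever its size. The constant $1/2$ is optimal. In the same sense, no number of suprema and expectations can replace an infimum over an expectation, and no number of infima, suprema, and expectations can replace a limit aggregator over an expectation.

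The hierarchy rests on a tight bound on the number of finite words that an automaton distinguishes at precision $\varepsilon$. If there is an expectation and no limit aggregator lies outside one, the worst case is a tower of exponentials over a polynomial in $1/\varepsilon$. Its height is the number of infimum and supremum blocks outside the innermost expectation. The separations hold on ultimately periodic words and, for layers that range over the traces of a system, on finite-state Markov chains.

## 1 Introduction

Boolean automata absorb quantifiers: projections and complements of $\omega$-regular languages are again $\omega$-regular. In quantitative word automata (QWAs) [CDH10], quantifiers are replaced by *aggregators*. The framework of Henzinger, Kebis, Mazzocchi, and Saraç [HKMS25] offers five of them for combining the values of runs or words. These are $\mathsf{Inf}$, $\mathsf{Sup}$, the expectation $\mathbb E$, and the limit aggregators $\mathsf{LimInf}$ and $\mathsf{LimSup}$, which see only the values attained infinitely many times. A QLA applies one aggregator to runs and one to words.

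Some of the boolean picture survives. Suppose the value of a run is the infimum, supremum, limit inferior, or limit superior of its weights. Then limit word aggregators can be eliminated [HKMS25, Section 7]. Any sequence of aggregators other than $\mathbb E$ can likewise be collapsed into one, because the set of words with a given value stays $\omega$-regular (see also [KL08]). The conclusion of [HKMS25] proposes general aggregator alternation as a source of richer specifications, without fixing a definition.

We show that elimination stops at the first expectation, and that beyond it even approximate elimination fails. We treat two forms of alternation. In the first, each layer ranges over an auxiliary track of the input word. In the second, each layer ranges over the traces of the system.

We call the sequence of aggregators, outermost first, the *signature*. It is *wild* if a limit aggregator occurs to the left of an $\mathbb E$, and *tame* otherwise. The *height* of a tame signature counts the blocks of $\mathsf{Inf}$ and of $\mathsf{Sup}$ to the left of its last $\mathbb E$. The *index* of an automaton at precision $\varepsilon$ counts classes of finite words that can replace one another while changing the value by at most $\varepsilon$.

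| Signature | Example | Worst-case index as $\varepsilon\to0$ | Reference |
|---|---|---|---|
| without $\mathbb E$ | $\mathsf{Sup}\,\mathsf{LimInf}\,\mathsf{Sup}$ | bounded | Lemma 3.1 |
| tame, height $0$ | $\mathbb E\,\mathsf{Inf}\,\mathsf{Sup}$ | $\mathrm{poly}(1/\varepsilon)$ | Theorems 3.4, 4.4 |
| tame, height $d\ge1$ | $(\mathsf{Sup}\,\mathbb E)^d$ | $d$-fold exponential in $\mathrm{poly}(1/\varepsilon)$ | Theorems 3.4, 4.4 |
| wild | $\mathsf{LimSup}\,\mathbb E$ | infinite | Theorem 6.1 |

*Table 1. The index of a fixed automaton. Each row holds for every signature of its kind and every undiscounted run aggregator.*

**Contribution and Overview.** Say that a signature $H$ *escapes* $H'$ if some $H$-automaton with weights in $\{0,1\}$ is at uniform distance at least $1/2$ from every $H'$-automaton. No $H'$-automaton then approximates it better than the constant $1/2$ does. For undiscounted run aggregators and tame $H'$, we prove that $H$ escapes $H'$ in each of the following cases.

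1. $H$ is tame and has greater height than $H'$ (Theorem 5.2).
2. $H$ is tame and has the same positive height as $H'$, while $H'$ begins with $\mathsf{Inf}$ or $\mathsf{Sup}$ and $H$ begins differently (Theorem 5.2).
3. $\mathsf{Inf}$ occurs to the left of an $\mathbb E$ in $H$ but not in $H'$, or likewise for $\mathsf{Sup}$ (Theorem 5.4).
4. $H$ is wild (Theorem 6.1).

In particular, each signature in the sequence
$$\mathbb E,\qquad \mathsf{Sup}\,\mathbb E,\qquad \mathbb E\,\mathsf{Sup}\,\mathbb E,\qquad \mathsf{Sup}\,\mathbb E\,\mathsf{Sup}\,\mathbb E,\qquad\ldots$$
escapes all earlier ones. After the definitions in Section 2, the proof of the hierarchy has three steps.

First, we bound the index from above (Section 3). Infima and suprema cost one exponential per block. Expectations leave the height of the tower unchanged, which we show by classifying words and their contexts simultaneously.

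Second, we attain the bound (Section 4). A fixed automaton of height $d$ tests equality on a set whose size is $d$-fold exponential in $\Omega(n^3)$, with a margin of order $n^{-2}$.

Third, we amplify this margin to almost $1$ without adding a layer (Section 5). This takes $2^{O(n^2)}$ repetitions, so a competing automaton must be analyzed at precision $2^{-O(n^2)}$. At that precision, a competitor of height $d-1$ also has a $d$-fold exponential index. Its tower, however, is topped by $O(n^2)$, and ours by $\Omega(n^3)$.

Case 3 needs a separate argument, also given in Section 5. Section 6 treats wild signatures, and Section 7 transfers the separations to language automata.

**Related Work.** The closest logical result is due to Mio, Skrzypczak, and Michalewski [MSM18]. They show that monadic second-order logic with an almost-sure quantifier interprets the logic MSO+U, which defines sets at arbitrarily high projective levels [HS12]. Projective levels do not separate alternations of $\mathsf{Sup}$ and $\mathbb E$, since both preserve upper semianalytic functions [BS78, Chapter 7]. Moreover, our hierarchy is witnessed by automata that reach a verdict at an end marker.

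Rabin [Rab63] proved by compactness that probabilistic automata with an isolated cut point recognize regular languages. Lemma 3.2 is a form of his argument. Condon, Hellerstein, Pottle, and Wigderson [CHPW98] prove regularity for bounded-error one-way automata that interleave nondeterministic and random moves. Bounded-error probabilistic automata nevertheless solve promise problems that deterministic ones cannot [GY15], so our lowest separation, between $\mathbb E$ and no $\mathbb E$, is known in substance. For polynomial-time verifiers, any constant number of bounded-error rounds of maximization and averaging collapses to two [BM88]. Our hierarchy shows that this fails for one-way finite-state verifiers that read the messages as parallel tracks.

Several ingredients are borrowed. Matz, Schweikardt, and Thomas [MST02] separated alternation levels on grids by towers of exponentials. The sampling in Lemma 3.3 follows Babai and Kimmel [BK97], and the row-and-column test in Lemma 4.3 is the equality protocol of Ambainis [Amb96]. Amplification by repeating a rare event goes back to Freivalds [Fre81]. Lemma 5.3 resembles the oracle argument of Fortnow and Sipser [FS88], which alters a place that the verifier rarely inspects. To our knowledge, the tight index bounds and the hierarchy above its lowest level are new.

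## 2 Definitional Framework

Alphabets are finite. We identify a pair of words of equal length over $\Sigma$ and $\Gamma$ with a word over $\Sigma\times\Gamma$. A *lasso* is an ultimately periodic infinite word. Let $t^+=\max(t,0)$, $\exp_0(t)=t$, and $\exp_{d+1}(t)=2^{\exp_d(t)}$.

### 2.1 Layered Word Automata

A QWA $\mathcal A=(g,f,\mathcal T)$ has a finite, complete, weighted transition system $\mathcal T$ with transition probabilities. Its *run aggregator* $f$ maps the weight sequence of a run to a value. Throughout,
$$f\in\{\mathsf{Inf},\mathsf{Sup},\mathsf{LimInf},\mathsf{LimSup},\mathsf{LimInfAvg},\mathsf{LimSupAvg}\},$$
where the last two are the lower and upper limits of the prefix averages.

The *word aggregator* $g$ combines the values of the runs over a word. The aggregators $\mathsf{Inf}$, $\mathsf{Sup}$, and $\mathbb E$ take their infimum, supremum, and expectation. The aggregators $\mathsf{LimInf}$ and $\mathsf{LimSup}$ take the infimum and supremum of the values attained by infinitely many runs, and return a default constant if there is no such value. As in [HKMS25], the default of $\mathsf{LimSup}$ is the infimum, over all words, of the function obtained by using $\mathsf{Sup}$ instead. The default of $\mathsf{LimInf}$ is dual.

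**Syntax and Semantics.** A *signature* is a nonempty word $H=h_1\cdots h_k\,g$ over these five aggregators. An *$H$-automaton* over $\Sigma$ consists of track alphabets $\Gamma_1,\dots,\Gamma_k$, each with a distribution of full support, and a QWA $\mathcal A=(g,f,\mathcal T)$ over $\Sigma\times\Gamma_1\times\dots\times\Gamma_k$. We identify it with the bounded function
$$F(w)=\mathop{h_1}_{x_1\in\Gamma_1^\omega}\cdots\mathop{h_k}_{x_k\in\Gamma_k^\omega}\ \mathcal A(w,x_1,\dots,x_k).$$
Each $h_i$ treats tracks as a word aggregator treats runs, and $\mathbb E$ draws the letters of its track independently. We consider only automata for which all these expectations exist. For $k=0$ we recover QWAs. We write $F=hG$ when $F$ arises from $G$ by aggregating one track with $h$.

**Duals.** Replace every weight $x$ by $1-x$, and exchange each aggregator with its dual, leaving $\mathbb E$ unchanged. This turns $F$ into $1-F$.

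### 2.2 Comparing Signatures

A signature is *wild* if $\mathsf{LimInf}$ or $\mathsf{LimSup}$ occurs somewhere to the left of an $\mathbb E$, and *tame* otherwise. For tame $H$ containing $\mathbb E$, the *height* $\mathrm{ht}(H)$ is the number of maximal blocks $\mathsf{Inf}\cdots\mathsf{Inf}$ or $\mathsf{Sup}\cdots\mathsf{Sup}$ to the left of the last $\mathbb E$. Signatures without $\mathbb E$ have height $-1$. For example, $\mathsf{Inf}\,\mathsf{Sup}\,\mathbb E$ and $\mathsf{Sup}\,\mathbb E\,\mathsf{Sup}\,\mathbb E\,\mathsf{LimInf}$ both have height $2$.

**Definition 2.1.** A signature $H$ *escapes* $H'$ if, for every run aggregator $f$, there is an $H$-automaton $F$ with run aggregator $f$, weights in $\{0,1\}$, and uniformly distributed binary tracks such that
$$\sup_{w\text{ lasso}}|F(w)-F'(w)|\ge\tfrac12$$
for every $H'$-automaton $F'$. The automaton $F'$ may use any of the six run aggregators, any weights, any tracks, and any default constants.

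**Remark 2.2.** Discounted sum has to be excluded. With that run aggregator and layers from $\{\mathsf{Inf},\mathsf{Sup},\mathbb E\}$, a prefix of bounded length determines the value up to $\varepsilon$. Deterministic automata therefore approximate such functions arbitrarily well.

## 3 Bounding the Index

A *context* is a pair $c=(v,w)\in\Sigma^*\times\Sigma^\omega$. We write $c[u]=vuw$ for $u\in\Sigma^*$. An *$\varepsilon$-partition of words* for $F$ is a partition of $\Sigma^*$ such that
$$|F(c[u])-F(c[u'])|\le\varepsilon$$
for all contexts $c$ and all $u,u'$ in the same class. The *index* $N_F(\varepsilon)$ is the least number of classes of such a partition.

Symmetrically, an *$\varepsilon$-partition of contexts* satisfies $|F(c[u])-F(c'[u])|\le\varepsilon$ for all $u$ and all $c,c'$ in the same class. Let $W_F(\varepsilon)$ be the least number of classes that suffices for both kinds of partition.

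A probabilistic QWA can read its random choices from an additional track. A letter of this track chooses, independently, one transition for every state and input letter. Thus an automaton whose signature $H$ ends with $\mathbb E$ is also an $H\,\mathsf{Sup}$-automaton with a deterministic transition system. In this section and in Lemma 5.3, we may therefore assume $g\ne\mathbb E$.

An equivalence on $(\Sigma\times\Gamma)^*$ *induces* one on $\Sigma^*$: two words $u,u'$ are equivalent if $\{(u,x):x\in\Gamma^{|u|}\}$ and $\{(u',x'):x'\in\Gamma^{|u'|}\}$ meet the same classes. An equivalence with $K$ classes induces one with at most $2^K$ classes, and a congruence induces a congruence.

**Signatures without Expectation.** These layers do not depend on how many choices lead to the same behavior over a finite word. This holds for limit aggregators too, since that number is always finite.

**Lemma 3.1.** *If the signature of $F$ contains no $\mathbb E$, then $\Sigma^*$ has a congruence with finitely many classes that is a $0$-partition of words for $F$.*

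*Proof.* First let $F$ be a QWA. Associate with $u$ the set of triples $(q,\theta,q')$ such that some path over $u$ leads from $q$ to $q'$ and has $\theta$ as its set of weights. Equality of these sets is a congruence with finitely many classes.

Suppose $u$ and $u'$ are congruent. In a run over $c[u]$, replace the path over $u$ by a path over $u'$ with the same triple. This preserves the value under all six run aggregators. The resulting map on runs is finite-to-one, because there are finitely many paths over $u$. Hence every value attained on $c[u]$ is attained on $c[u']$, and likewise for values attained infinitely often. By symmetry, $F(c[u])=F(c[u'])$.

If $F=hG$ with $h\ne\mathbb E$, take the congruence induced by that of $G$. The same argument applies with tracks in place of runs. ∎

**Signatures of Height Zero.** Expectations turn this finite classification into a finite-dimensional one.

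**Lemma 3.2.** *If $F$ has a tame signature of height $0$, then $W_F(\varepsilon)=O(\varepsilon^{-r})$ for some $r$, as $\varepsilon\to0$.*

*Proof.* Consider the matrix with entries $F(c[u])$, whose rows are words and whose columns are contexts. Without expectations it has finite rank, by Lemma 3.1. If $F=\mathbb E\,G$, then
$$F(c[u])=\sum_{x\in\Gamma^{|u|}}\Pr(x)\ \mathbb E_y\,G\big((c,y)[(u,x)]\big),\tag{1}$$
where $y$ is the part of the track under the context. Each expectation on the right exists because $\Pr(x)>0$. So the rows of $F$ lie in a linear image of the row space of $G$, and the rank does not increase.

Let $r$ be the rank and let $|F|\le B$. The rows lie in a ball of radius $B$ in an $r$-dimensional space with the supremum norm, and so do the columns. By comparing volumes, such a ball can be partitioned into at most $(1+4B/\varepsilon)^r$ sets of diameter at most $\varepsilon$. ∎

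**Further Layers.** An infimum or supremum needs to know only which classes are available. An expectation can be replaced by an average over a small sample, which has to be accurate for only one context from each class.

**Lemma 3.3.** *Let $F=hG$, let $B\ge1$ bound $|G|$, and suppose $W_G(\varepsilon)\le K$ for some $\varepsilon>0$.*

1. *If $h\in\{\mathsf{Inf},\mathsf{Sup}\}$, then $W_F(\varepsilon)\le2^K$.*
2. *If $h=\mathbb E$, then $W_F(7\varepsilon)\le K^s$, where $s=\lceil2B^2\varepsilon^{-2}\ln(4K)\rceil$.*

*Proof.* Fix $\varepsilon$-partitions of words and of contexts for $G$, each with at most $K$ classes.

(1) Take the induced partition of words. If $u,u'$ are in one class, then every track over $c[u]$ is matched by a track over $c[u']$ whose $G$-value differs by at most $\varepsilon$, and conversely. So the infima, and the suprema, differ by at most $\varepsilon$. For contexts, classify $c$ by the set of classes of the contexts $(c,y)$ and argue in the same way.

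(2) Choose one representative from each context class of $G$. Given $u$, draw independent tracks $x_1,\dots,x_s\in\Gamma^{|u|}$. By Hoeffding's inequality, the average of $s$ independent variables in $[-B,B]$ deviates from its mean by more than $\varepsilon$ with probability at most $2e^{-s\varepsilon^2/(2B^2)}\le1/(2K)$. So we can fix a sample for which
$$\Big|\mathbb E_x\,G(e[(u,x)])-\frac1s\sum_{j=1}^sG(e[(u,x_j)])\Big|\le\varepsilon$$
for every representative $e$. For an arbitrary context $e$ of $G$, the left side is then at most $3\varepsilon$.

Classify $u$ by the tuple of classes of $(u,x_1),\dots,(u,x_s)$. For two words with the same tuple, the expectations over $x$ differ by at most $3\varepsilon+\varepsilon+3\varepsilon$ in every context of $G$. By (1), this is a $7\varepsilon$-partition of words for $F$.

For contexts, exchange the roles. Sample $s$ tracks under $c$ that are accurate for one representative of each word class of $G$, and record their context classes. The same estimates apply. ∎

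**Theorem 3.4.** *If $F$ has a tame signature of height $d\ge0$, then there is $C$ such that $N_F(\varepsilon)\le W_F(\varepsilon)\le\exp_d(\varepsilon^{-C})$ for all sufficiently small $\varepsilon>0$.*

*Proof.* Start with Lemma 3.2 and add the remaining layers from the inside out. A block of infima or of suprema is a single layer over a product alphabet. By Lemma 3.3(1), it adds one exponential.

Suppose an expectation is added to a function of height $d\ge1$. Apply Lemma 3.3(2) with $K=\exp_d(t)$, where $t=\varepsilon^{-C}$ and, without loss of generality, $C\ge3$. For small $\varepsilon$,
$$\log_2K^s=O\big(\varepsilon^{-2}\exp_{d-1}(t)^2\big)\le\exp_{d-1}(t)^3\le\exp_{d-1}(t^3).$$
Thus $W_F(7\varepsilon)\le\exp_d(\varepsilon^{-3C})$, and only the constant changes. ∎

## 4 Attaining the Bound

Our constructions are easiest to describe on finite words. For a word $J=h_1\cdots h_j$ over $\{\mathsf{Inf},\mathsf{Sup},\mathbb E\}$, a *$J$-test* is a function
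$$\varphi(u)=\mathop{h_1}_{x_1\in\{0,1\}^{|u|}}\cdots\mathop{h_j}_{x_j\in\{0,1\}^{|u|}}\ \mathbf 1\big[\mathcal D\text{ accepts }(u,x_1,\dots,x_j)\big],$$
where $\mathcal D$ is a deterministic finite automaton (DFA) and expectations are uniform. We allow $j=0$. Complementing $\mathcal D$ and dualizing $J$ gives the test $1-\varphi$.

**Lemma 4.1.** *Let $J$ end with $\mathbb E$ and be a subsequence of $H$. For every $J$-test $\varphi$ and run aggregator $f$, there is an $H$-automaton $F$ with run aggregator $f$, weights in $\{0,1\}$, and uniform binary tracks such that $F(u{\dashv}^\omega)=\varphi(u)$, where $\dashv$ is a fresh letter.*

*Proof.* Simulate $\mathcal D$ until the first $\dashv$, then enter an accepting or a rejecting sink. Transitions into these sinks, including their loops, have weight $1$ and $0$, respectively. All other transitions have weight $1$ if $f=\mathsf{Inf}$, and $0$ otherwise. A run that enters a sink has that sink's weight as its value. For a fixed input word, the value depends on finitely many track bits, so all expectations exist.

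Ignore the tracks of $H$ that are not matched with $J$. Each of the five aggregators maps a constant function on $\{0,1\}^\omega$ to that constant.

If the last $\mathbb E$ of $J$ is matched with the word aggregator $g$, replace its track by internal coin tosses. Otherwise, make two copies of every state and let each transition enter either copy of its target. Every word then has infinitely many runs with identical weights, so $g$ has no effect. ∎

**Selecting from Lists.** A test $\varphi$ *realizes* a finite matrix $P$ if, for every $\eta>0$, there are words $u_a$ for its rows and $v_b$ for its columns with
$$|\varphi(u_av_b)-P(a,b)|\le\eta\quad\text{for all }a,b.$$
An *$h$-lift* of $P$ is a finite matrix whose rows are distributions $\alpha$ on the rows of $P$ and whose columns are distributions $\beta$ on the columns of $P$. For $h=\mathbb E$, its entry is the expectation of $P$ under $\alpha\times\beta$. For $h=\mathsf{Inf}$ or $\mathsf{Sup}$, it is the minimum or maximum of $P$ on the support of $\alpha\times\beta$, and we specify only the supports.

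One new layer realizes all lifts at once, because the input can list the alternatives together with their probabilities.

**Lemma 4.2.** *For every $J$-test $\varphi$ and $h\in\{\mathsf{Inf},\mathsf{Sup},\mathbb E\}$, there is an $hJ$-test that realizes every $h$-lift of every matrix realized by $\varphi$.*

*Proof.* Add fresh letters $\mathtt 0$, $\mathtt 1$, two brackets, and a semicolon. A *list* is a word
$$z_1[s_1]\,z_2[s_2]\cdots z_m[s_m]\,;$$
where the $s_i$ are words over the old alphabet, $z_i\in\{\mathtt0,\mathtt1\}^*$, and $z_m$ is empty. The new track *selects* the first $i$ for which its bits under $z_i$ are lexicographically at most $z_i$.

On two consecutive lists, a DFA can make these comparisons and pass the two selected words, with the old tracks under them, to the DFA of $\varphi$. It ignores the old tracks elsewhere. Once the new track is fixed and selects $s$ and $s'$, the inner layers therefore return $\varphi(ss')$.

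Under a uniform track, the comparisons are independent. For $i<m$, the word $z_i$ can prescribe any dyadic success probability in $(0,1)$. So, given $\alpha$, we can list the words $u_a$ so that the selection has the same support as $\alpha$ and is arbitrarily close to it. Do the same for $\beta$ with the words $v_b$. The two selections use disjoint parts of the track. Aggregating with $h$ thus gives the entry of the lift, up to an arbitrarily small error. ∎

**Testing Equality.** Let $\mathrm{EQ}_M$ be the $M\times M$ identity matrix. Let $\mathrm{INT}_m$ be indexed by the nonempty subsets of an $m$-element set, with entry $1$ if the two subsets intersect and $0$ otherwise. A supremum turns equality into intersection. Complementation, or an expectation, turns intersection into equality on an exponentially larger set.

**Lemma 4.3.** *Let $J$ be a word over $\{\mathsf{Inf},\mathsf{Sup},\mathbb E\}$ that ends with $\mathbb E$, does not begin with $\mathsf{Sup}$, and has height $d$. For every integer $D\ge1$, there are a $J$-test $\varphi$ and $\kappa>0$ with the following property. For all large $n$, there are $M\ge\exp_d(\kappa n^D)$, $p\in[\frac14,1]$, and words $u_1,\dots,u_M,v_1,\dots,v_M$ such that*
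$$\varphi(u_av_a)\ge p\qquad\text{and}\qquad\varphi(u_bv_a)\le p-\frac1{4Dn^2}\quad\text{for all }a\ne b.$$

*Proof.* Put $\delta=1/(2Dn^2)$. None of the tests below depends on $n$.

We begin with a DFA on two-letter words. The first letter is a triple $(\sigma,\sigma',j)$ and the second is a pair $(\rho,\rho')$, where $\sigma,\sigma',\rho,\rho'\in\{0,1\}^D$ and $j\in\{1,\dots,2D\}$. The DFA accepts iff
$$j\le D-\langle\sigma-\rho,\ \sigma'-\rho'\rangle.$$
For grid points $a,b\in\{1,\dots,n\}^D$, draw $\sigma,\sigma'$ with mean $a/n$, draw $\rho,\rho'$ with mean $b/n$, and draw $j$ uniformly, all independently. The inner product lies in $[-D,D]$ and has mean $\|a-b\|_2^2/n^2$. By Lemma 4.2, a fixed $\mathbb E$-test realizes
$$P_0(a,b)=\tfrac12-\delta\,\|a-b\|_2^2.$$
If $d=0$, ignore the other tracks, realize $P_0$ with error $\delta/4$, and take $p=\frac12-\frac\delta4$.

For $d\ge1$, call $P$ an *$\eta$-copy* of a $0/1$ matrix $Z$ if, for some $\tau\in[\frac12-\delta,\frac12]$, all entries of $P-(\tau+\delta Z)$ have absolute value at most $\eta\delta$. In that case $1-P$ is an $\eta$-copy of $1-Z$.

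**Claim.** Let $I$ be a word over $\{\mathsf{Inf},\mathsf{Sup},\mathbb E\}$ that ends with $\mathbb E$ and has height $d\ge1$, and let $0<\eta<1$. There are $\kappa>0$ and an $I$-test that, for all large $n$, realizes an $\eta$-copy of

- $\mathrm{INT}_m$ for some $m\ge\exp_{d-1}(\kappa n^D)$, if $I$ begins with $\mathsf{Sup}$;
- $\mathrm{EQ}_M$ for some $M\ge\exp_d(\kappa n^D)$, otherwise.

*Proof of the Claim.* We use induction on the length of $I$, treating at each length the words that begin with $\mathsf{Sup}$ first. Constant factors lost in $m$ are absorbed by decreasing $\kappa$. If $I$ begins with two equal letters or with $\mathbb E\,\mathsf{Inf}$, ignore the first track. Four cases remain.

(a) *$I=\mathsf{Sup}\,I'$ and $I'$ has height $0$.* An $I'$-test realizes $P_0$. Fix grid points $a_0,b_0$ at distance $1$. For sets $X,Y$ of other grid points, the maximum of $P_0$ on $(X\cup\{a_0\})\times(Y\cup\{b_0\})$ is $\frac12$ if $X$ meets $Y$, and $\frac12-\delta$ otherwise. This $\mathsf{Sup}$-lift is a $0$-copy of $\mathrm{INT}_{n^D-2}$.

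(b) *$I=\mathsf{Sup}\,I'$, where $I'$ has height $d-1\ge1$ and does not begin with $\mathsf{Sup}$.* By induction, an $I'$-test realizes an $\eta$-copy of $\mathrm{EQ}_m$ with $m\ge\exp_{d-1}(\kappa n^D)$. Its $\mathsf{Sup}$-lift on all nonempty subsets is an $\eta$-copy of $\mathrm{INT}_m$.

(c) *$I$ begins with $\mathsf{Inf}$.* Apply the Claim to the dual of $I$ and complement the test. This realizes an $\eta$-copy of $1-\mathrm{INT}_m$. For bit strings $a,b$ of length $\lfloor m/2\rfloor$, the sets $\{(i,a_i)\}_i$ and $\{(i,1-b_i)\}_i$ are disjoint iff $a=b$. So $1-\mathrm{INT}_m$ has $\mathrm{EQ}_M$ as a submatrix, with $M=2^{\lfloor m/2\rfloor}$.

(d) *$I=\mathbb E\,I'$ and $I'$ begins with $\mathsf{Sup}$.* By induction, an $I'$-test realizes an $(\eta/2)$-copy of $\mathrm{INT}_m$. Put $q=4^{\lceil2/\eta\rceil}$ and $\ell=\lfloor\sqrt{m/q}\rfloor$, and consider $\ell\times\ell$ tables with entries in $\{1,\dots,q\}$. The number of tables that agree with a given one on more than an $\eta/2$ fraction of the cells is at most
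$$2^{\ell^2}q^{(1-\eta/2)\ell^2}\le2^{-\ell^2}q^{\ell^2}.$$
Choosing greedily, we obtain $M=2^{\ell^2}$ tables, any two of which agree on at most that fraction.

Identify the triples $(i,j,e)\in\{1,\dots,\ell\}^2\times\{1,\dots,q\}$ with distinct elements of the $m$-element set. As a row of the lift, a table $a$ draws $i$ uniformly and presents the set $\{(i,j,a_{ij}):j\le\ell\}$. As a column, a table $b$ draws $j$ uniformly and presents $\{(i,j,b_{ij}):i\le\ell\}$. These sets intersect iff $a_{ij}=b_{ij}$ in the drawn cell. This happens with probability $1$ if $a=b$, and at most $\eta/2$ otherwise. So this $\mathbb E$-lift is an $\eta$-copy of $\mathrm{EQ}_M$. Since $\ell^2\ge m/(4q)$ for large $m$, the Claim follows.

Apply the Claim to $J$ with $\eta=1/8$, and realize the resulting matrix with error $\delta/8$. Diagonal values are at least $p=\tau+3\delta/4$, and the others are at most $\tau+\delta/4=p-\delta/2$. ∎

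Theorem 3.4 is therefore tight for every signature to which it applies, and its exponent $C$ must depend on the automaton.

**Theorem 4.4.** *Let $H$ be tame of height $d\ge0$. For every run aggregator $f$ and every $C>0$, some $H$-automaton $F$ with run aggregator $f$ and weights in $\{0,1\}$ satisfies $N_F(\varepsilon)\ge\exp_d(\varepsilon^{-C})$ for all sufficiently small $\varepsilon>0$.*

*Proof.* By duality, assume that $H$ does not begin with $\mathsf{Sup}$. Let $J$ be the part of $H$ up to its last $\mathbb E$. Apply Lemma 4.3 with $D>2C$, and then Lemma 4.1. Given $\varepsilon$, take the largest $n$ with $1/(4Dn^2)>\varepsilon$. Appending $v_a{\dashv}^\omega$ separates $u_a$ from every other $u_b$ by more than $\varepsilon$. Hence $N_F(\varepsilon)\ge\exp_d(\kappa n^D)$, where $n=\Theta(\varepsilon^{-1/2})$. ∎

## 5 Separating Signatures

The bounds above distinguish heights only at vanishing precision. We now obtain the constant gap of Definition 2.1. It suffices to find, for every competitor $F'$ and every $\zeta\in(0,1)$, lassos $w,w'$ with
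$$F(w)\ge1-\zeta,\qquad F(w')\le2\zeta,\qquad F'(w')\ge F'(w)-2\zeta.\tag{2}$$
Indeed, the errors of $F'$ on $w$ and $w'$ then sum to at least $1-5\zeta$.

### 5.1 Separation by Height and Outermost Aggregator

A test can evaluate a monotone formula on many instances with the layers it already has.

**Lemma 5.1.** *For every $J$-test $\varphi$ there is a $J$-test $\psi$, with fresh letters $\wedge$ and $\vee$, such that for all $R,L\ge1$ and all words $s_{r,l}$,*
$$\psi\big(s_{1,1}\wedge\dots\wedge s_{1,L}\ \vee\ \cdots\ \vee\ s_{R,1}\wedge\dots\wedge s_{R,L}\big)=1-\prod_{r=1}^R\Big(1-\prod_{l=1}^L\varphi(s_{r,l})\Big).$$

*Proof.* The new DFA restarts the DFA of $\varphi$ on every $s_{r,l}$ and evaluates the displayed disjunction of conjunctions with two flags. Its verdict is the value of
$$\Phi(y)=1-\prod_r\Big(1-\prod_ly_{r,l}\Big)$$
at the individual verdicts. On $[0,1]^{RL}$, this polynomial is multilinear and nondecreasing in each argument. Its arguments depend on disjoint parts of every track. Hence $\mathsf{Inf}$ and $\mathsf{Sup}$ commute with $\Phi$ by monotonicity, and $\mathbb E$ commutes with it by multilinearity and independence. Apply this to each layer, from the inside out. ∎

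We now repeat one positive instance of equality many times. A competitor has too few classes to reserve one for every instance. We can therefore spoil all the repetitions, one at a time, while barely lowering its value.

**Theorem 5.2.** *Let $H$ and $H'$ be tame. Then $H$ escapes $H'$ if either*

1. *$\mathrm{ht}(H)>\mathrm{ht}(H')$, or*
2. *$\mathrm{ht}(H)=\mathrm{ht}(H')\ge1$, the first aggregator of $H'$ is $\mathsf{Inf}$ or $\mathsf{Sup}$, and the first aggregator of $H$ differs from it.*

*Proof.* Let $d=\mathrm{ht}(H)\ge0$. Dualizing both signatures if necessary, assume that $H$ does not begin with $\mathsf{Sup}$ and that, in case 2, $H'$ does. Then every $H'$-automaton has the form
$$F'(w)=\sup_yG(w,y),$$
where $G$ has a tame signature of height at most $d-1$. In case 1, use a one-letter track. In case 2, merge the leading block of suprema.

Let $J$ be the part of $H$ up to its last $\mathbb E$. Take $\varphi$ from Lemma 4.3 with $D=3$, take $\psi$ from Lemma 5.1, and turn $\psi$ into an $H$-automaton $F$ by Lemma 4.1. This automaton does not depend on $F'$.

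*Parameters.* Fix $F'$ and $\zeta$. For large $n$, take $M$, $p$, and the words $u_a,v_a$ from Lemma 4.3, and put
$$\gamma=\frac1{12n^2},\qquad L=\Big\lceil\frac{2\ln(1/\zeta)}\gamma\Big\rceil,\qquad R=\Big\lceil\frac1{\zeta p^L}\Big\rceil,\qquad T=RL.$$
Since $p\ge\frac14$, we have $T=2^{O(n^2)}$. Let $K=N_G(\zeta/T)$. If $d=0$, then $K$ is bounded by Lemma 3.1. If $d\ge1$, then Lemma 3.1 and Theorem 3.4 give
$$K\le\exp_{d-1}\big(2^{O(n^2)}\big)=\exp_d\big(O(n^2)\big).$$
As $M\ge\exp_d(\kappa n^3)$, we can fix $n$ with $K<M$.

*Choosing an instance.* Fix a $(\zeta/T)$-partition of words for $G$ with $K$ classes. Say that $a\in\{1,\dots,M\}$ *owns* a class if $a$ is the only number for which the class contains a word of the form $(u_a,x)$. A class has at most one owner, so some $a$ owns none. For this $a$, every word $(u_a,x)$ shares its class with a word $(u_b,x')$ with $b\ne a$.

Let $w$ be the formula word of Lemma 5.1 with $s_{r,l}=u_av_a$ throughout, followed by ${\dashv}^\omega$. Then
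$$F(w)\ge1-(1-p^L)^R\ge1-e^{-1/\zeta}\ge1-\zeta.$$

*Spoiling the repetitions.* Choose a track $y$ with $G(w,y)\ge F'(w)-\zeta$. Each of the $T$ instances in $(w,y)$ begins with a factor $(u_a,x)$. Replace these factors one at a time by words $(u_b,x')$ of the same class with $b\ne a$. The number $b$ may vary between instances. Each replacement changes $G$ by at most $\zeta/T$, so the resulting pair $(w',y')$ satisfies
$$F'(w')\ge G(w',y')\ge F'(w)-2\zeta.$$
Every instance in the lasso $w'$ has the form $u_bv_a$ with $b\ne a$. Therefore
$$F(w')\le R(p-\gamma)^L\le Rp^Le^{-\gamma L}\le\frac2\zeta\cdot\zeta^2=2\zeta.$$
This proves (2). ∎

### 5.2 Separation by a Missing Aggregator

Height cannot compensate for the absence of an infimum. Without one, most occurrences of a frequent word can individually be replaced by a congruent word at little loss. Crucially, the congruence does not depend on the precision, so it permits unlimited pumping.

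**Lemma 5.3.** *Let $F$ have a tame signature in which no $\mathsf{Inf}$ occurs to the left of an $\mathbb E$. There is a congruence $\equiv$ on $\Sigma^*$ with finitely many classes such that, for all nonempty $u\equiv u'$, some constant $C$ has the following property. If $w$ has $N$ disjoint marked occurrences of $u$, and $w^i$ results from replacing only the $i$th by $u'$, then*
$$\sum_{i=1}^N\big(F(w)-F(w^i)\big)^+\le C\sqrt N.$$

*Proof.* For the part of the signature after its last $\mathbb E$, or the whole signature if there is none, Lemma 3.1 gives the statement with $C=0$. Suppose the statement holds for $G$, and let $F=hG$ with $h\in\{\mathsf{Sup},\mathbb E\}$. Take the induced congruence and fix $u\equiv u'$. Let $C_0$ be a constant that works in $G$ for all of the finitely many congruent pairs $(u,x)\equiv(u',x')$. Assume $N\ge1$. For a track $y$ over $w$, let $y_i$ be its part under the $i$th marked occurrence.

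*Case $h=\mathsf{Sup}$.* For each $x$, fix $x'$ with $(u,x)\equiv(u',x')$. Choose $y$ with $G(w,y)\ge F(w)-1/N$. Replacing $y_i$ by its partner gives a track $y^i$ over $w^i$, and
$$\big(F(w)-F(w^i)\big)^+\le\frac1N+\big(G(w,y)-G(w^i,y^i)\big)^+.$$
Group the occurrences by the value of $y_i$, and apply the hypothesis to each group. The sum is at most $1+|\Gamma|^{|u|}C_0\sqrt N$.

*Case $h=\mathbb E$.* Fix $x'\in\Gamma^{|u'|}$ and choose $x$ with $(u,x)\equiv(u',x')$. Put $\pi=\Pr(x)>0$. When $y_i=x$, let $y^i$ result from replacing $y_i$ by $x'$. Define
$$m_i=\mathbb E[G(w,y)\mid y_i=x],\qquad m_i'(x')=\mathbb E[G(w^i,y^i)\mid y_i=x].$$
Track letters are independent, so $F(w^i)=\sum_{x'}\Pr(x')\,m_i'(x')$.

The variables $\mathbb E[G(w,y)\mid y_i]-F(w)$ are projections of $G(w,y)-F(w)$ onto pairwise orthogonal subspaces. If $|G|\le B$, Bessel's inequality gives $\pi\sum_i(m_i-F(w))^2\le B^2$. By Cauchy–Schwarz,
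$$\sum_i|F(w)-m_i|\le B\sqrt{N/\pi}.$$
Applying the hypothesis separately for each $y$ gives
$$\sum_i\big(m_i-m_i'(x')\big)^+\le\frac1\pi\,\mathbb E\sum_{i:\,y_i=x}\big(G(w,y)-G(w^i,y^i)\big)^+\le\frac{C_0\sqrt N}\pi.$$
Hence $\sum_i(F(w)-m_i'(x'))^+\le(B/\sqrt\pi+C_0/\pi)\sqrt N$. Averaging over $x'$ and using convexity of $t\mapsto t^+$ completes the proof. ∎

**Theorem 5.4.** *Let $H'$ be tame and $h\in\{\mathsf{Inf},\mathsf{Sup}\}$. If $h$ occurs to the left of an $\mathbb E$ in $H$ but not in $H'$, then $H$ escapes $H'$.*

*Proof.* By duality, let $h=\mathsf{Inf}$. Let $\varphi$ be the $\mathbb E$-test that rejects iff its track consists of ones under some maximal block of $\mathtt a$'s. Then $\varphi((\mathtt a^n\mathtt b)^R)=(1-2^{-n})^R$ for $n\ge1$.

On input $\#s_1\#s_2\cdots\#s_N$, let a new outer track select the first $\#$ under which it has a one. Run the DFA of $\varphi$ on the selected $s_i$, and accept if nothing is selected. This $\mathsf{Inf}\,\mathbb E$-test computes $\min_i\varphi(s_i)$. Turn it into an $H$-automaton $F$ by Lemma 4.1.

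Given $F'$ and $\zeta$, let the congruence of Lemma 5.3 for $F'$ have $K$ classes. Choose $n$ with $K2^{-n}\le\zeta$, and put $z=\mathtt a^n\mathtt b$. Two of $z,z^2,\dots,z^{K+1}$ are congruent. Hence, for some $1\le R\le K$, we have $z^R\equiv z^{R'}$ for arbitrarily large $R'$. Fix such an $R'$ with $\varphi(z^{R'})\le\zeta$.

Let $w=(\#z^R)^N{\dashv}^\omega$, and let $w^i$ have $z^{R'}$ in place of its $i$th block. Then $F(w)\ge1-\zeta$, and $F(w^i)\le\zeta$ for every $i$. By Lemma 5.3, some $i$ satisfies $F'(w^i)\ge F'(w)-C/\sqrt N$. For large $N$ this proves (2). ∎

Together, the two theorems give the hierarchy. They also give a complete comparison against signatures that use at most one of $\mathsf{Inf}$ and $\mathsf{Sup}$.

**Corollary 5.5.** *Consider signatures over $\{\mathsf{Inf},\mathsf{Sup},\mathbb E\}$.*

1. *If $H$ contains $\mathbb E$ and does not begin with $h$, then $hH$ defines every function that $H$ defines, and $hH$ escapes $H$.*
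2. *Let $H$ and $H'$ end with $\mathbb E$ and have no two equal neighbors, and let $H'$ contain at most one of $\mathsf{Inf}$ and $\mathsf{Sup}$. If $H$ is a subsequence of $H'$, then $H'$ defines every function that $H$ defines. Otherwise $H$ escapes $H'$.*

*Proof.* The inclusions follow by adding ignored tracks. In (1), $h=\mathbb E$ falls under Theorem 5.2(2), and any other $h$ increases the height.

In (2), assume by duality that $H'$ has no $\mathsf{Inf}$. If $H$ has one, apply Theorem 5.4. Otherwise both signatures alternate between $\mathsf{Sup}$ and $\mathbb E$. If $H$ is not a subsequence of $H'$, it is longer, and Theorem 5.2 applies. ∎

## 6 Limit Aggregators over Expectations

Inside all expectations, limit aggregators keep the index finite. Outside an expectation, they can test two probabilities for exact equality. A mixture of two numbers is independent of the mixing ratio if they are equal, and injective in it otherwise.

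**Theorem 6.1.** *Every wild signature $H$ escapes every tame signature. Moreover, for every run aggregator, some $H$-automaton with weights in $\{0,1\}$ has infinite index at every precision $\varepsilon<1$.*

*Proof.* By duality, assume that $\mathsf{LimSup}\,\mathbb E$ is a subsequence of $H$. Let $x$ be the track of this $\mathsf{LimSup}$, and use the $\mathbb E$ for fair coin tosses.

Before the first $\dashv$, the automaton tosses a coin at every letter. It remembers whether all tosses on $\mathtt a$'s were heads, and whether all tosses on $\mathtt b$'s were heads. From the first $\dashv$ on, it tosses until heads appears and reads the bit of $x$ at that position. On bit $1$ it rejects iff the first flag holds, and on bit $0$ it rejects iff the second flag holds. Otherwise it accepts. Assign weights and neutralize the other layers as in Lemma 4.1.

On $\mathtt a^i\mathtt b^j{\dashv}^\omega$, the expectation is
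$$1-\xi\,2^{-i}-(1-\xi)\,2^{-j},$$
where $\xi\in[0,1]$ has as binary expansion the part of $x$ under ${\dashv}^\omega$. If $i=j$, every track gives $1-2^{-i}$. If $i\ne j$, the expectation determines $\xi$, which comes from at most $2^{i+j+1}$ tracks. Then $\mathsf{LimSup}$ returns its default, which is $0$ by the case $i=j=0$. Thus
$$F(\mathtt a^i\mathtt b^j{\dashv}^\omega)=\begin{cases}1-2^{-i}&\text{if }i=j,\\0&\text{otherwise.}\end{cases}$$
For $\varepsilon<1$, the words $\mathtt a^i$ with $1-2^{-i}>\varepsilon$ lie in distinct classes, so the index is infinite.

Let $F'$ have a tame signature and let $\zeta\in(0,1)$. By Lemma 3.1 and Theorem 3.4, $N_{F'}(\zeta)$ is finite. So there are $i\ne j$ with $2^{-i}\le\zeta$ such that $\mathtt a^i$ and $\mathtt a^j$ lie in one class. The lassos $w=\mathtt a^i\mathtt b^i{\dashv}^\omega$ and $w'=\mathtt a^j\mathtt b^i{\dashv}^\omega$ satisfy (2). ∎

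## 7 Language Automata with Aggregator Alternation

We finally let the layers range over the traces of a system. A *layered QLA* with signature $h_1\cdots h_k\,g$, where $k\ge1$, is given by a QWA $\mathcal A=(g,f,\mathcal T)$ over $\Sigma^k$. It maps a probability measure $\mu$ on $\Sigma^\omega$ to
$$\mathbb A(\mu)=\mathop{h_1}_{w_1}\cdots\mathop{h_k}_{w_k}\ \mathcal A(w_1,\dots,w_k).$$
Here $\mathbb E$ integrates against $\mu$, and the other aggregators range over the support of $\mu$. As for the language aggregators of [HKMS25], the defaults are $\inf\mathcal A$ for $\mathsf{LimSup}$ and $\sup\mathcal A$ for $\mathsf{LimInf}$. We again require that all expectations exist. For $k=1$, this is a QLA evaluated on $\mu$ or on its support.

The separations carry over because the system itself can supply the auxiliary tracks.

**Corollary 7.1.** *Let $H$ and $H'$ have length at least two, let $H'$ be tame, and suppose that Theorem 5.2, 5.4, or 6.1 applies to them. For each of the six run aggregators, there is a layered QLA $\mathbb A$ with signature $H$ and weights in $\{0,1\}$ such that every layered QLA $\mathbb A'$ with signature $H'$ satisfies*
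$$\sup_\mu|\mathbb A(\mu)-\mathbb A'(\mu)|\ge\tfrac12,$$
*where $\mu$ ranges over the measures of finite-state Markov chains.*

*Proof.* Let $F$, over $\Sigma$, be the automaton from the relevant theorem. For $w\in\Sigma^\omega$, let $\mu_w$ be the measure over the alphabet $\Sigma\times\{0,1\}$ that emits $w$ together with independent fair bits. Its support is $\{w\}\times\{0,1\}^\omega$. If $w$ is a lasso, a finite-state Markov chain generates it.

Let $\mathbb A$ run the QWA of $F$, reading the input word from the first trace and the $i$th track from the bits of the $i$th trace. Its expectations exist for every $\mu$. Indeed, the innermost expectation that $F$ uses integrates a Borel function. Beyond the next layer that $F$ uses, values depend only on the traces up to the first $\dashv$ of the first trace, and are constant if there is none. We have $\mathbb A(\mu_w)=F(w)$, since the only default ever returned is the one in Theorem 6.1, on which the two conventions agree.

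Conversely, $w\mapsto\mathbb A'(\mu_w)$ is an $H'$-automaton with uniform binary tracks and some default constants. Definition 2.1 now gives the claim. ∎

## 8 Conclusion

For undiscounted run aggregators, the three levels of a QLA begin an infinite hierarchy. Outside an expectation, every further alternation of infimum, supremum, and expectation defines functions that the previous level approximates no better than a constant. A limit aggregator outside an expectation defines functions beyond all these levels. Thus the elimination of aggregators in [HKMS25] does not extend past an expectation, even with a loss of precision and an unbounded increase in size.

Our results concern expressive power and do not settle the decision problems left open in [HKMS25]. Some comparisons also remain open. We do not know whether $\mathsf{Inf}\,\mathsf{Sup}\,\mathbb E$ escapes $\mathbb E\,\mathsf{Sup}\,\mathsf{Inf}\,\mathbb E$ or, more generally, whether Corollary 5.5(2) holds when $H'$ contains both $\mathsf{Inf}$ and $\mathsf{Sup}$. Comparing two wild signatures requires a different method, since both admit automata of infinite index.
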